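# Conjugate gradient training of two-layer tanh networks: global convergence for spread targets and the dimension threshold $n^{5/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for conjugate gradient methods usually assume bounded level sets and conclude that the gradient becomes small. In neural network training, the assumption fails and the conclusion does not imply that the data are fitted. We study two-layer tanh networks with one output. Both layers are trained on the squared error, using a line search with bounded steps and any nonnegative coefficient not exceeding the OFR coefficient with $\mu=2$. This includes steepest descent. For $n$ independent Gaussian inputs in $\mathbb R^p$, we find the order of $p$ at which training can no longer fail. Targets are called spread if their absolute values do not cluster at relative scale $n^{-1/2}$. If $p\ge Cn^{5/4}$, where $C$ depends only on the spread constant, then with high probability the weights converge linearly to an exact fit. This holds for all generic spread targets, every width, and every starting point that is better than the zero network. The exponent is sharp: if $C'n\le p\le cn^{5/4}$, the statement is false at every width of at least three, for an open set of spread targets chosen after the inputs. For a single hidden unit, $p\ge Cn\log n$ is enough.

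**Keywords:** conjugate gradient methods; line search; global convergence; neural networks; saturation; random matrices

**Mathematics Subject Classification:** 65K05, 68T07, 90C26

## 1. Introduction

Conjugate gradient (CG) methods need little memory, which makes them natural candidates for training neural networks. To minimize an error function $E$, they generate

$$\theta_{k+1}=\theta_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.1}$$

where $g_k=\nabla E(\theta_k)$. The step length usually satisfies the Armijo condition

$$E(\theta_k+\alpha_kd_k)\le E(\theta_k)+\delta\alpha_kg_k^Td_k,\tag{1.2}$$

together with a rule that prevents short steps. Yousif, Saleh, and Almaymuni [1] modified the Fletcher–Reeves coefficient [2] to

$$\beta_k^{OFR}=\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|\|d_{k-1}\|}.\tag{1.3}$$

They proved sufficient descent, and $\liminf\|g_k\|=0$ for functions with bounded level sets. They also observed that the method drives the error of small two-layer networks to zero, even from strongly saturated weights. Their theorem does not explain this. The level sets of a network are unbounded, and the gradient can tend to zero through saturation while the error remains positive.

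For linearly independent inputs, the absence of bad local minima goes back to Gori and Tesi [3]; see also [4]. However, a descent method may still escape to infinity [5,6]. Existing guarantees of zero error therefore restrict the starting point. They concern wide, randomly initialized networks [7], the limit of infinite width [8], or specially chosen weights at fixed width [9]. Closest to our setting, Dana, Pillaud-Vivien, and Bach [10] proved convergence of gradient flow for randomly initialized ReLU networks of width of order $\log n$ when $p\gtrsim n^2$. They left open how far this dimension can be reduced.

In this paper, we treat tanh networks with one output and the methods (1.1) with $0\le\beta_k\le\beta_k^{OFR}$, $\mu=2$, and bounded step lengths. The starting point is only required to have smaller error than the zero network. We prove the following results.

1. For linearly independent inputs and generic targets, a run either converges linearly to an exact fit or yields a solution of a finite system of margin conditions (Theorem 3.5).
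2. For Gaussian inputs and generic spread targets, the second case is excluded with high probability at all widths once $p\gtrsim n^{5/4}$, and at width one once $p\gtrsim n\log n$ (Theorem 4.1).
3. The exponent $5/4$ cannot be lowered at any width $m\ge3$ if the guarantee is to cover all generic spread targets (Theorem 4.3).

In particular, adding hidden units can make training less reliable in the worst case. The exponent has a simple heuristic source. Training fails when some samples hold a unit in the wrong saturated state on another sample. With spread targets, about $\sqrt n$ samples can cooperate in this way. Their direct influence has order $\sqrt{n/p}$, but their influence through the samples that are already fitted can reach $n^{5/4}/p$.

Several ideas in the proofs come from earlier work. Bounding path length by the decrease of the error follows [11]. Margin conditions for diverging weights, and the monotonicity of a normalized margin, are known for classification losses [12,13]. The rescaled path in Section 3 is a fluid limit in the sense of queueing theory [14].

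Section 2 describes the problem and the algorithm. Section 3 analyzes convergence for fixed data. Section 4 establishes the threshold for Gaussian inputs, and Section 5 concludes.

## 2. Training problem and algorithm

Let $x_1,\dots,x_n\in\mathbb R^p$ be linearly independent inputs with Gram matrix $K=(x_i^Tx_l)$, and let $y\in\mathbb R^n$ be the targets. A network of width $m$ has weights $\theta=(w_1,\dots,w_m,v)\in\mathbb R^N$, where $N=m(p+1)$. With $\phi=\tanh$, put

$$z_{ij}=x_i^Tw_j,\qquad \hat y_i=\sum_{j=1}^m v_j\phi(z_{ij}),\qquad r=\hat y-y,\qquad E(\theta)=\tfrac12\|r\|^2.$$

Write $\phi_j=(\phi(z_{ij}))_{i}$, $g=\nabla E$, and $G=\|g\|$. A set of indices used as a subscript denotes restriction. In Sections 2 and 3, the positive constants $c,C$ may depend on the data, the width, and the run.

The gradient is given by

$$\nabla_{w_j}E=\sum_i\pi_{ij}x_i,\qquad \pi_{ij}=r_iv_j\phi'(z_{ij}),\qquad \frac{\partial E}{\partial v_j}=r^T\phi_j.\tag{2.1}$$

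By linear independence, $|\pi_{ij}|\le CG$. Hence, a stationary point with $v\neq0$ has $E=0$. The derivatives of $E$ of order at most three are $O(1+\|v\|^2)$. With $\operatorname{sgn}0=1$, we also have

$$\exp(-2|z|)\le\phi'(z)\le4\exp(-2|z|),\qquad \phi(z)=\operatorname{sgn}(z)\big(1-\tfrac12\phi'(z)\big)+O(\phi'(z)^2).\tag{2.2}$$

**Algorithm 2.1.** Fix $\delta,\sigma\in(0,1)$, $\nu\ge1$, and $0<\alpha_{\min}\le\alpha_{\max}<\infty$. Choose $\theta_0$ and set $k=0$.

1. If $g_k=0$, stop.
2. Compute $d_k$ by (1.1), with any $0\le\beta_k\le\beta_k^{OFR}$ and $\mu=2$.
3. Choose $\alpha_k\in(0,\alpha_{\max}]$ satisfying (1.2), such that either $\alpha_k\ge\alpha_{\min}$, or $\nabla E(\theta_k+\alpha d_k)^Td_k\ge\sigma g_k^Td_k$ for some $\alpha\in(0,\nu\alpha_k]$.
4. Set $s_k=\alpha_kd_k$ and $\theta_{k+1}=\theta_k+s_k$. Increase $k$ and go to Step 1.

Step 2 covers steepest descent and OFR with any $\mu\ge2$. Step 3 covers Wolfe and strong Wolfe steps not exceeding $\alpha_{\max}$. By the mean value theorem, it also covers Armijo backtracking from a trial step in $[\alpha_{\min},\alpha_{\max}]$, with factor $1/\nu<1$ and $\sigma=\delta$.

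Write $E_k=E(\theta_k)$, $G_k=\|g_k\|$, $G_{-1}=G_0$, and

$$\rho_k=G_k/G_{k-1},\qquad \bar\rho_k=\max_{i\le k}\rho_i\ge1,\qquad \hat G_k=\min(G_k,G_{k-1}).$$

**Lemma 2.1.** Algorithm 2.1 has the following properties.

(i) $g_k^Td_k\le-G_k^2/2$ and $G_k/2\le\|d_k\|\le(1+\rho_k)G_k$.

(ii) $E_k-E_{k+1}\ge(\delta/4)\hat G_k\|s_k\|$. If $L\ge1$ bounds $\|\nabla^2E\|$ on $\theta_k+[0,\nu]s_k$, then $\|s_k\|\ge c\hat G_k/L$.

(iii) Suppose that $\|\nabla^2E\|\le L$ on the polygon joining $\theta_0,\dots,\theta_k$, and that $G_i/G_l\le\Gamma$ for $i,l\le k$. With $\Lambda=2+2L\alpha_{\max}$,

$$\log\bar\rho_k\le\log\Lambda+\sqrt{2\log\Lambda\,\log\Gamma}.$$

(iv) $s_k=-\sum_{l\le k}\omega_{lk}g_l$, where $\omega_{lk}\ge0$ and

$$\omega_{lk}G_l\le2\|s_k\|\min\Big\{\frac{G_k}{G_l},\ \exp\Big(-\frac{k-l}{4\bar\rho_k^2}\Big)\Big\}.$$

*Proof.* Part (i) follows from (1.3), as in [1]. It gives $G_k^2/\|d_k\|\ge\hat G_k/2$, so (1.2) yields the first claim of (ii). By Step 3, either $\|s_k\|\ge\alpha_{\min}G_k/2$ or $L\nu\alpha_k\|d_k\|^2\ge(1-\sigma)G_k^2/2$. This gives the second claim.

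For (iii), part (i) gives $\rho_{i+1}\le\Lambda\max(1,\rho_i)$. If $\rho_i>\Lambda^a$ for an integer $a\ge1$, then $\rho_{i-1}>\Lambda^{a-1},\dots,\rho_{i-a}>1$. Multiplying these inequalities gives $\Lambda^{a(a+1)/2}\le\Gamma$, and (iii) follows.

For (iv), let $b=\beta_k\|d_{k-1}\|$. By (1.3), $2\beta_k|g_k^Td_{k-1}|\le G_k^2-G_{k-1}b$. In particular, $b\le\rho_k^2G_{k-1}$. Therefore,

$$\|d_k\|^2\ge b^2+G_{k-1}b\ge(1+\rho_k^{-2})b^2.$$

Thus, $q_k=b/\|d_k\|$ is at most $\rho_k$ and at most $\exp(-1/(4\bar\rho_k^2))$. Finally, $\omega_{lk}=\alpha_k\beta_{l+1}\cdots\beta_k$ satisfies

$$\omega_{lk}G_l=\|s_k\|\frac{G_l}{\|d_l\|}\,q_{l+1}\cdots q_k.\qquad\square$$

## 3. The convergence analysis

**Assumption 3.1.** The inputs are linearly independent, $E(\theta_0)<\frac12\|y\|^2$, and the targets are *generic*, meaning that $y_1,\dots,y_n$ are linearly independent over $\mathbb Q$.

Almost every $y$ is generic. Some condition on $\theta_0$ is necessary, because $\theta=0$ is stationary. Ours holds after one descent step from any nonstationary point with $v=0$. It implies $\|v\|\ge c$ along the run, so the algorithm can stop only at a zero of $E$. We consider infinite runs from now on, and Assumption 3.1 is in force throughout this section.

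The first lemma describes points with a small gradient, including those far from the origin.

**Lemma 3.1.** There is a finite set $\mathcal R\subset\mathbb R^n$ with the following property. Every sequence of points with $E\le E_0$ and $G\to0$ has a subsequence along which

$$r\to r^*\in\mathcal R,\qquad r_i=O(G)\ \text{ whenever }r_i^*=0,\qquad E-\tfrac12\|r^*\|^2\le CG.$$

*Proof.* Pass to a subsequence on which $r\to r^*$, the sign vectors $b_j=(\operatorname{sgn}z_{ij})_i$ are constant, and the numbers $|v_j|$ and $M_i=\sum_j|v_j|\phi'(z_{ij})$ converge in $[0,\infty]$. Put

$$I=\{i:M_i\to0\},\qquad J_1=\{j:\lim|v_j|>0\}.$$

Since $|r_i|M_i\le CG$, we have $r_i=O(G)$ for $i\notin I$. For $j\in J_1$, we have $|r_i|\phi'(z_{ij})=O(G)$ for every $i$, so (2.1) and (2.2) give $r_I^T(b_j)_I=O(G)$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^I$ onto the complement of the vectors $(b_j)_I$, $j\in J_1$. Then

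$$r_I=\Pi r_I+O(G),\qquad \hat y_I=\sum_{j\in J_1}v_j(b_j)_I+o(1).$$

Hence $r_I^*=-\Pi y_I$, which leaves finitely many possibilities for $r^*$. The matrix $\Pi$ is rational and $y$ is generic. So if $i\in I$ and $r_i^*=0$, row $i$ of $\Pi$ vanishes, and $r_i=O(G)$.

The vector $(y+r^*)_I$ lies in the span of the $(b_j)_I$, $j\in J_1$. Therefore, on $I$,

$$r-r^*=\sum_{j\in J_1}v_j(\phi_j-b_j)+\sum_{j\notin J_1}v_j\phi_j+\sum_{j\in J_1}c_jb_j,\qquad c_j\to0.$$

Each term has inner product $O(G)$ with $r_I$. The last claim follows from $E-\frac12\|r^*\|^2\le r^T(r-r^*)$. $\square$

Let $E_\infty=\lim E_k$, $e_k=E_k-E_\infty>0$, and $\tau_k=\frac12\log(1/e_k)$. We omit the index $k$ when all quantities refer to one iterate.

**Lemma 3.2.** If $E_\infty=0$, then $\theta_k$ converges linearly to a zero of $E$. If $E_\infty>0$, then $r\to r^*\ne0$. With $S=\{i:r_i^*\neq0\}$, we then have, for large $k$,

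$$\hat G_k\ge ce_k,\qquad \|s_k\|\le C\min(1,\tau_{k+1}-\tau_k),\qquad\|\theta_k\|\le C\tau_k,\tag{3.1}$$

$$\bar\rho_k\le e_k^{-o(1)},\qquad G_k+\|s_k\|\le e_k^{1/2-o(1)},\tag{3.2}$$

$$|r_i|\le CG\quad(i\notin S),\qquad \min(1,|v_j|)^2\phi'(z_{ij})\le e^{1-o(1)}\quad(i\in S).\tag{3.3}$$

*Proof.* Suppose that $E_\infty=0$. Then $G_k\ge c\sqrt{E_k}$, since otherwise a subsequence would contradict Lemma 3.1 with $r^*=0$. Lemma 2.1(ii) gives $\|s_k\|\le C(\sqrt{E_k}-\sqrt{E_{k+1}})$. Thus, the iterates converge and stay within $C\sqrt{E_k}$ of their limit. The Hessian is therefore bounded on the search segments, and Lemma 2.1(ii) gives $E_k-E_{k+1}\ge cE_k$.

Suppose that $E_\infty>0$. Lemma 3.1 gives $G_k\ge ce_k$ in the same way. Hence $\|s_k\|\le C(e_k-e_{k+1})/e_k$, which proves (3.1).

We may now apply Lemma 2.1(iii) with $L=O(\tau_k^2)$ and $\Gamma=O(\tau_k^2/e_k)$. It gives $\log\bar\rho_k=O(\sqrt{\tau_k\log\tau_k})$. Lemma 2.1(ii) gives $\hat G_k^2\le CLe_k$, and $G_k\le\bar\rho_k\hat G_k$. This proves (3.2).

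Consequently, $G_k\to0$ and successive residuals differ by $o(1)$. Their limit points lie in the finite set $\mathcal R$, so they converge. Lemma 3.1 then gives the first part of (3.3).

The path has infinite length, because no stationary point has error in $(0,\frac12\|y\|^2)$. Fix a large $k$ and $i\in S$. Let $u=\min(1,|v_j|)>0$ and $f=\phi'(z_{ij})$, both evaluated at $\theta_k$. Let $k'$ be the first index with $\sum_{l=k}^{k'}\|s_l\|\ge u/2$. For $k\le l\le k'$, we have $G_l\ge c|\pi_{ij}(\theta_l)|\ge cuf$, and so $\hat G_l\ge cuf/\bar\rho_k$. Summing Lemma 2.1(ii) gives $e_k\ge cu^2f/\bar\rho_k$, which completes (3.3). $\square$

For the next two lemmas, assume that $E_\infty>0$. Interpolate the points $(\tau_k,\theta_k)$ linearly to obtain a path $\theta(\tau)$, constant for $\tau\le\tau_0$. It is Lipschitz by (3.1). Since $\|v\|\ge c$, (3.3) shows that

$$\Theta=\limsup_{\tau\to\infty}\|\theta(\tau)\|/\tau\in(0,\infty).$$

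By the Arzelà–Ascoli theorem, there is a sequence $T\to\infty$ along which

$$\theta(tT)/T\to\zeta(t)\ \text{ uniformly on }[0,1],\qquad\|\zeta(t)\|\le\Theta t,\qquad\|\zeta(1)\|=\Theta.\tag{3.4}$$

Let $\xi=\zeta'(t)$. Denote by $\zeta_{ij}$ and $\xi_{ij}$ the inner products of $x_i$ with the $w_j$-components of $\zeta$ and $\xi$. By (2.1), the $w_j$-component of $\xi$ has the form $\sum_i\lambda_{ij}x_i$.

Call $t\in(0,1)$ *regular* if $\xi$ exists and $\xi_{ij}=\zeta_{ij}(t)/t$ whenever $\zeta_{ij}(t)\in\{0,t,-t\}$. Almost every $t$ is regular, because the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Fix a regular $t$, put $a_{ij}=|\zeta_{ij}(t)|/t$, and define

$$J=\{j:a_{ij}\ge1\text{ for all }i\in S\},$$

$$A=\{(i,j):j\in J,\text{ and either }i\in S,\ a_{ij}=1,\text{ or }i\notin S,\ a_{ij}=0\}.$$

Let $\bar\xi$ be $\xi$ with its $v$-component and its $w_j$-components for $j\notin J$ set to zero. The *window* of width $h$ consists of the indices $k$ with $tT\le\tau_k\le(t+h)T$.

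**Lemma 3.3.** There is $\eta>0$ such that, for all small $h$ and then all large $T$, every iterate in the window satisfies

$$|v_j|\le e^{4\eta}\quad(j\notin J),\qquad|\pi_{ij}|\le e^{2\eta}G\quad(j\in J,\ (i,j)\notin A),\tag{3.5}$$

$$2e\le-\bar\xi^Tg+e^\eta G.\tag{3.6}$$

*Proof.* We may assume that the window is nonempty for arbitrarily large $T$. Choose $\eta\le1/10$ so that each $a_{ij}\notin\{0,1\}$ has distance at least $10\eta$ from both $0$ and $1$. By (2.2) and (3.4), for small $h$ and large $T$,

$$e^{a_{ij}+\eta}\le\phi'(z_{ij})\le e^{a_{ij}-\eta},$$

and $z_{ij}$ has the sign of $\zeta_{ij}(t)$ when $a_{ij}>0$. The bound on $v_j$ now follows from (3.3). The bound on $\pi_{ij}$ follows from $|v_j|\le C\tau$, using $G\ge ce$ for $i\in S$ and $|r_i|\le CG$ for $i\notin S$.

For (3.6), put $\varrho=r-r^*$, restrict $\phi_j$ to $S$, and let $b_j=(\operatorname{sgn}\zeta_{ij}(t))_{i\in S}$. Then

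$$\varrho_S=f+\sum_{j\in J}v_j(\phi_j-b_j)+\sum_{j\notin J}v_j\phi_j,\qquad f=\sum_{j\in J}v_jb_j-(y+r^*)_S.$$

Both sums in the first formula are $O(e^{4\eta})$, so $f\to0$. The fixed vector $(y+r^*)_S$ therefore lies in the span of the $b_j$, $j\in J$. It follows that $f=\sum_{j\in J}c_jb_j$ with $|c_j|\le C(\|\varrho\|+e^{4\eta})$.

By (2.1) and (3.3), $r_S^T\phi_j=O(G)$ for all $j$. Hence $r_S^Tb_j=O(G+e^{1-\eta})$ for $j\in J$. Using $ce\le G\le e^{1/2-o(1)}$, we obtain

$$r_S^Tf\le C(\|\varrho\|+e^{4\eta})(G+e^{1-\eta})\le\tfrac12\|\varrho\|^2+Ce^{3\eta}G.$$

Substituting into $e=r^T\varrho-\frac12\|\varrho\|^2$ and using (2.2) gives

$$e\le\sum_{j\in J}v_jr_S^T(\phi_j-b_j)+Ce^{3\eta}G\le-\tfrac12\sum_{j\in J}\sum_{i\in S}b_{ij}\pi_{ij}+Ce^{3\eta}G.$$

On the other hand, $\bar\xi^Tg=\sum_{j\in J}\sum_i\xi_{ij}\pi_{ij}$. For $(i,j)\in A$, regularity gives $\xi_{ij}=b_{ij}$ if $i\in S$, and $\xi_{ij}=0$ otherwise. The remaining terms are covered by (3.5). This proves (3.6). $\square$

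The iterates may zigzag, and an Armijo step guarantees only a fraction of the first-order decrease. The next proof removes both difficulties by grouping the steps at a scale where the Hessian has a spectral gap.

**Lemma 3.4.** At every regular $t$, we have $\xi=\bar\xi$, $\lambda_{ij}=0$ for $(i,j)\notin A$, and

$$\zeta(t)^T\xi=t\|\xi\|^2.\tag{3.7}$$

If $\xi\ne0$, then $-\xi$ is a limit of nonnegative combinations of gradients. Each combination is taken over a set of iterates in one window, and the diameters of these sets tend to zero.

*Proof.* Put $\varepsilon=\exp(-2tT)$ and $\chi=1/(200N)$, and take $h\le\chi t$. In the window, $\varepsilon^{1+\chi}\le e_k\le\varepsilon$. Write $X\lesssim Y$ for $X\le\varepsilon^{-o(1)}Y$ as $T\to\infty$. Thus, $\bar\rho_k\lesssim1$, and Lemma 2.1(iv) gives $\sum_l\omega_{lk}G_l\lesssim\|s_k\|$. Call $k$ *calm* if $G_k\le\varepsilon^{1-2\chi}$, and *very calm* if $G_k\le\varepsilon^{1-\chi}$.

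*Step 1: Blocks.* Divide the window into consecutive blocks as follows. Let $a$ be the first unused index and $H=\nabla^2E(\theta_a)$. Among the $N+1$ numbers $\varepsilon^{0.7+20\chi i}$, $0\le i\le N$, choose $\ell$ such that $H$ has no eigenvalue with modulus in

$$(\varepsilon^{1+10\chi}/\ell,\ \varepsilon^{1-10\chi}/\ell).\tag{3.8}$$

This is possible because these $N+1$ intervals are disjoint. The block $\mathcal B$ consists of the indices $k\ge a$ in the window with $\tau_k\le\tau_a+\ell$. Its iterates lie within $C\ell$ of $\theta_a$. We have $\varepsilon^{0.8}\le\ell\le\varepsilon^{0.7}$ and $\sum_{\mathcal B}\ell\le hT+1$, and the number of blocks is $\lesssim\varepsilon^{-0.8}$.

Let $a'$ and $b'$ be the first and last calm indices of $\mathcal B$. Define

$$\Delta=\theta_{b'}-\theta_{a'},\qquad D=-\sum_{l\in\mathcal B\text{ calm}}\omega_lg_l,\qquad\omega_l=\sum_{k\in\mathcal B\text{ very calm},\ k\ge l}\omega_{lk}.$$

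If there is no calm index, put $\Delta=D=0$. With $W=\sum\omega_l$, (3.1) gives

$$\sum\omega_lG_l\lesssim\ell,\qquad W\lesssim\ell/e_a\le\ell\varepsilon^{-1-\chi}.\tag{3.9}$$

*Step 2: Both $D$ and $\Delta$ approximate $\sum_{k\in\mathcal B}s_k$.* We add the errors over all blocks. The steps of the window have total length $O(T)$.

- Steps that are not very calm satisfy $\|s_k\|\lesssim(e_k-e_{k+1})/\varepsilon^{1-\chi}$. Their total length is $\lesssim\varepsilon^\chi$.
- In a very calm step $k$, the terms with $l$ not calm have $G_k/G_l\le\varepsilon^\chi$. By Lemma 2.1(iv), their total norm is $\lesssim\varepsilon^\chi\|s_k\|$.
- Terms with $k-l>\varepsilon^{-0.05}$ have total norm at most $\varepsilon\|s_k\|$.
- Any other term with $l$ before the block belongs to one of the first $\varepsilon^{-0.05}$ steps of the block. For very calm steps, these terms total $\lesssim\varepsilon^{-0.85}\varepsilon^{1-\chi}$.
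- The steps $s_{b'}$ have total length $\lesssim\varepsilon^{-0.8}\varepsilon^{1-2\chi}$.

All these errors tend to zero. Since individual steps also tend to zero,

$$\sum_{\mathcal B}\|D-\Delta\|=o(1),\qquad\sum_{\mathcal B}\Delta=T\big(\zeta(t+h)-\zeta(t)\big)+o(T).\tag{3.10}$$

*Step 3: An inequality for one block.* Let $u$ and $u'$ be differences of calm iterates in $\mathcal B$. Their norms are $O(\ell)$. Taylor's formula for the gradient gives

$$\|Hu\|\le2\varepsilon^{1-2\chi}+O(T^2\ell^2)\le3\varepsilon^{1-2\chi},$$

and likewise for $u'$. Splitting the spectrum at the gap (3.8), we get

$$|u^THu'|\le C\varepsilon^{1+10\chi}\ell+9\varepsilon^{2-4\chi}\,\ell/\varepsilon^{1-10\chi}\le C\varepsilon^{1+6\chi}\ell.$$

Expand $E$ about any calm iterate $\theta_l$ of the block. The cubic remainder is $O(T^2\ell^3)$, so

$$E_{b'}-E_{a'}=g_l^T\Delta+O(\varepsilon^{1+6\chi}\ell).$$

Multiply by $\omega_l$ and sum. Since $E_{a'}-E_{b'}\le2e_a\ell$, (3.9) gives $D^T\Delta\le2We_a\ell+o(\ell^2)$.

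Next, sum (3.6) with the same weights. Since $e_l\ge(1-2\ell)e_a$, (3.9) gives $2We_a\le\bar\xi^TD+o(\ell)$. Combining the two bounds, we have, uniformly over the blocks,

$$\|\Delta\|^2/\ell\le\bar\xi^T\Delta+C\|D-\Delta\|+o(\ell).$$

*Step 4: Summation.* By the last inequality and (3.10),

$$\sum_{\mathcal B}\ell\,\|\Delta/\ell-\bar\xi\|^2\le hT\|\bar\xi\|^2-T\bar\xi^T\big(\zeta(t+h)-\zeta(t)\big)+o(T).$$

Let $h\to0$ sufficiently slowly as $T\to\infty$. Since $\bar\xi^T\xi=\|\bar\xi\|^2$, the right side is $o(hT)$. The Cauchy–Schwarz inequality and (3.10) now give

$$\sum_{\mathcal B}\|D-\ell\bar\xi\|=o(hT),\qquad hT\xi=\Big(\sum_{\mathcal B}\ell\Big)\bar\xi+o(hT).$$

Hence $\xi=\bar\xi$. If $\xi=0$, there is nothing more to prove. Otherwise, $\sum_{\mathcal B}\ell\sim hT$, and there is a sequence of blocks with $D/\ell\to\xi$. Along it,

$$\lambda_{ij}=-\lim\ell^{-1}\sum_l\omega_l\pi_{ij}(\theta_l).\tag{3.11}$$

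By (3.5) and (3.9), $\lambda_{ij}=0$ outside $A$. On $A$, we have $\zeta_{ij}(t)=t\xi_{ij}$. Therefore,

$$\zeta(t)^T\xi=\sum\lambda_{ij}\zeta_{ij}(t)=t\sum\lambda_{ij}\xi_{ij}=t\|\xi\|^2.\qquad\square$$

**Theorem 3.5.** Suppose that Assumption 3.1 holds. Then either Algorithm 2.1 converges linearly to a zero of $E$, or $r\to r^*\neq0$. In the second case, let $S$ be the support of $r^*$. There are a nonempty set $J_0$ of units, numbers $c_j\ge0$, and vectors $\xi_j=K\lambda_j\in\mathbb R^n$, $j\in J_0$, such that:

(a) $|\xi_{ij}|\ge1$ for $i\in S$.

(b) $\sum_{i\in S}r_i^*\operatorname{sgn}\xi_{ij}=0$ for each $j$, and $y_i+r_i^*=\sum_jc_j\operatorname{sgn}\xi_{ij}$ for $i\in S$.

(c) If $\lambda_{ij}\ne0$, then either $i\notin S$ and $\xi_{ij}=0$, or else $i\in S$, $|\xi_{ij}|=1$, and $r_i^*\lambda_{ij}<0$.

If $m=1$, then also $\xi_{i1}=0$ for all $i\notin S$.

*Proof.* By Lemma 3.2, we may assume that $E_\infty>0$. By (3.7), for almost every $t$,

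$$\frac{d}{dt}\frac{\|\zeta(t)\|^2}{t^2}=-\frac2{t^3}\|\zeta(t)-t\zeta'(t)\|^2\le0.$$

However, by (3.4), $\|\zeta(t)\|/t$ attains its maximum at $t=1$. It is therefore constant, and $\zeta(t)=t\xi$ for a fixed $\xi\ne0$.

Apply Lemma 3.4 at $t=1/2$, and pass to a subsequence of the resulting blocks on which every $v_j$ converges in $[-\infty,\infty]$. Let $J_0$ be the set of units with a nonzero limit. It is nonempty because $\|v\|\ge c$, and it is contained in $J$ by (3.5). This gives (a). Changing the signs of both $v_j$ and $w_j$ does not change the network, so we may take these limits to be positive. Then (c) follows from Lemma 3.4 and (3.11).

If $\xi_{ij}\neq0$, then $\phi(z_{ij})\to\operatorname{sgn}\xi_{ij}$ exponentially in $T$, while $|v_j|=O(T)$. The first identity in (b) is thus the limit of $\partial E/\partial v_j\to0$. Also,

$$\hat y_i=\sum_{j\in J_0}v_j\operatorname{sgn}\xi_{ij}+o(1)\qquad(i\in S).$$

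A finitely generated cone is closed, so the second identity follows.

Finally, let $m=1$. Then $v_1\to c_1$, and (b) gives $|S|c_1=\sum_{i\in S}y_i\operatorname{sgn}\xi_{i1}$. If $\xi_{i1}\neq0$ for some $i\notin S$, then $y_i=\pm c_1$. This contradicts genericity. $\square$

## 4. Training on Gaussian inputs

In this section, the inputs are independent with law $\mathcal N(0,I/p)$, and $n\ge2$.

**Definition.** For $B\ge1$, the targets are *$B$-spread* if every interval of length $\|y\|_\infty/\sqrt n$ contains at most $B\sqrt n$ of the numbers $|y_i|$.

For example, let the targets be independent samples from a bounded density with bounded support. They are almost surely generic. A Chernoff bound on a grid of $O(\sqrt n)$ intervals shows that they are $B$-spread with probability tending to one, where $B$ depends only on the density.

We use the following fact [15, Theorem II.13]. For $b\le a$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2\exp(-t^2/2)$.

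### 4.1. Convergence above the threshold

**Theorem 4.1.** There is an absolute constant $C_0$ such that, if $p\ge C_0B^2n^{5/4}$, the following holds with probability at least $1-C_0n^{-2}$ over the inputs. For all generic $B$-spread targets, every width $m\geq1$, and every $\theta_0$ with $E(\theta_0)<\frac12\|y\|^2$, every run of Algorithm 2.1 converges linearly to a zero of $E$. For $m=1$, the condition $p\ge C_0B^2n\log n$ suffices.

*Proof.* The constants here are absolute. Apply the singular value bound with $t^2=6|S|\log n$ to each nonempty set $S$ of inputs, and with $t^2=4n$ to all inputs. By a union bound, with probability $1-O(n^{-2})$,

$$\|K-I\|\le C\sqrt{n/p},\qquad\|K_{SS}-I\|\le C\sqrt{|S|\log n/p}\quad\text{for all }S.\tag{4.1}$$

Suppose that a run fails. Take the objects given by Theorem 3.5, and put $n_S=|S|$.

*Step 1: Each unit has few wrong signs.* Fix $j\in J_0$, omit this index, and let $F=\{i\notin S:\xi_i=0\}$. By (c), $\lambda$ is supported on $S\cup F$. Eliminating $\lambda_F$ gives

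$$\xi_S=\tilde K\lambda_S,\qquad\tilde K=K_{SS}-K_{SF}K_{FF}^{-1}K_{FS}.$$

By (4.1), for large $C_0$,

$$\|\tilde K-I\|\le\vartheta:=C\big(\sqrt{n_S\log n/p}+n/p\big)\le\tfrac14.\tag{4.2}$$

On $S$, $\lambda_i\ne0$ implies $|\xi_i|=1$. Hence $\|\lambda_S\|\le\sqrt{n_S}+\vartheta\|\lambda_S\|$, and so $\|\xi_S-\lambda_S\|\le2\vartheta\sqrt{n_S}$.

Let $W_j=\{i\in S:r_i^*\xi_i>0\}$. For $i\in W_j$, (a) and (c) give $|\xi_i-\lambda_i|\ge1$. By (b),

$$\|r^*\|_1=2\sum_{i\in W_j}|r_i^*|,\tag{4.3}$$

so $W_j$ is nonempty. Therefore,

$$1\le|W_j|\le\kappa:=4\vartheta^2n_S\le n_S/4.\tag{4.4}$$

*Step 2: The targets in $S$ cluster.* Put $Y=\|y\|_\infty$, $V=\sum_jc_j$, and $V_i=\sum_{j:\,i\in W_j}c_j$. Then $\sum_{i\in S}V_i\le\kappa V$. By (b),

$$-y_i\operatorname{sgn}r_i^*=|r_i^*|+V-2V_i\qquad(i\in S).\tag{4.5}$$

Some $i$ has $V_i\le V/4$, so $V\le2Y$. Then (b) gives $|r_i^*|\le3Y$, and (4.3) gives $\|r^*\|_1\le6\kappa Y$. By (4.5),

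$$\sum_{i\in S}\big||y_i|-V\big|\le\|r^*\|_1+2\kappa V\le10\kappa Y.\tag{4.6}$$

*Step 3: Contradiction.* Let $u=n_S/(B\sqrt n)$. For large $C_0$, the assumption on $p$ gives

$$\kappa\le C\Big(\frac{n_S^2\log n}{p}+\frac{n_Sn^2}{p^2}\Big)\le\frac{u^2+u}{1000}.\tag{4.7}$$

Since $\kappa\ge1$, we have $u\ge8$ and $\kappa\le u^2/500$.

Let $a=\lfloor u/4\rfloor\ge u/8$. As the targets are $B$-spread, at most $2aB\sqrt n\le n_S/2$ of the $|y_i|$ lie within $aY/\sqrt n$ of $V$. The left side of (4.6) is thus at least $u^2Y/16$. The right side is at most $u^2Y/50$, a contradiction.

For $m=1$, Theorem 3.5 shows that $F$ is the complement of $S$. Then $\tilde K$ is the Gram matrix of the inputs in $S$, projected orthogonally to all other inputs. For each fixed $S$, these projections are independent Gaussian vectors in dimension $p'=p-n+n_S$. The same union bound gives

$$\|(p/p')\tilde K-I\|\le C\sqrt{n_S\log n/p}\quad\text{for all }S.$$

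After rescaling $\lambda$ by $p'/p$, the argument applies without the term $n/p$ in (4.2). Then (4.7) needs only $p\ge C_0B^2n\log n$. $\square$

### 4.2. Failure below the threshold

We first give a deterministic condition under which the algorithm is trapped.

**Lemma 4.2.** Let the inputs be linearly independent. Partition their indices into $S,F_1,\dots,F_q$, and let $\emptyset\neq R\subset S$. Let $u_j$ be the shortest vector with $x_i^Tu_j\ge1$ on $R$ and $x_i^Tu_j=0$ on $F_j$. Put $b_{ij}=\operatorname{sgn}(x_i^Tu_j)$ and $b_j=(b_{ij})_{i\in S}$. Assume that:

1. $|x_i^Tu_j|>1$ for $i\in S\setminus R$, $x_i^Tu_j\ne0$ for $i\notin F_j$, and $b_1,\dots,b_q$ are linearly independent.
2. $y_S=\sum_jv_j^*b_j-r^*$, where all $v_j^*>0$, and $r^*$ is orthogonal to every $b_j$ and negative on $R$.
3. For $i\in F_j$, there is $z_i^*\in\mathbb R$ with $y_i=v_j^*\phi(z_i^*)+\sum_{j'\ne j}v_{j'}^*b_{ij'}$.

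Then, for every $m\ge q$, there is $\theta_0$ with $E(\theta_0)<\frac12\|y\|^2$ from which every run of Algorithm 2.1 satisfies $E_k>\frac12\|r^*\|^2$ for all $k$. For $m=q$, there is a nonempty open set of such starting points.

*Proof.* We take $m=q$. For larger $m$, split the last unit into identical copies that share its output weight equally. The copies remain identical under (1.1), and only the constants below change.

Let $Q_j$ project orthogonally to the inputs in $F_j$. Write $Q_jw_j=t_ju_j+w_j^\perp$ with $w_j^\perp\perp u_j$, and put $t=\min_jt_j$. Consider the region

$$\Omega=\big\{t\ge t_0-1,\ \ \|w_j^\perp\|^2\le Mt_j,\ \ |v_j-v_j^*|\le a,\ \ |z_{ij}-z_i^*|\le a\ (i\in F_j)\big\}.$$

Here $a>0$ is a small constant, $M$ is chosen below, and $t_0$ is then taken large. The constants $c,C$ in this proof do not depend on $M$ or $t_0$.

*Step 1: Estimates within distance $a$ of $\Omega$.* We have

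$$z_{ij}=t_jx_i^Tu_j+x_i^Tw_j^\perp+O(1).$$

The optimality conditions give $u_j=\sum_{i\in R}\lambda_iQ_jx_i$ with $\lambda_i\geq0$ and $\sum\lambda_i=\|u_j\|^2$. Hence $\gamma_j:=\min_{i\in R}z_{ij}\le t_j+C$. Put $f=\sum_j\exp(-2\gamma_j)$, so that $f\ge c\exp(-2t)$. By assumption 1,

$$\phi'(z_{ij})\le\exp(-ct)f\quad(i\in S\setminus R),\qquad\phi'(z_{ij})\le\exp(-ct)\quad(i\notin F_j).\tag{4.8}$$

Extend $r^*$ by zero, and put $\varrho=r-r^*$ and $e=E-\frac12\|r^*\|^2$. Then

$$\varrho_S=\sum_j(v_j-v_j^*)b_j+O(f),$$

so $r_i\le-c$ on $R$ if $a$ is small. By assumption 2 and (4.8),

$$r^{*T}\varrho=\sum_jv_j\sum_{i\in S}r_i^*\big(\phi(z_{ij})-b_{ij}\big)\asymp f.$$

The quantities $\pi_{ij}$ show that $f\le CG$ and that $|\varrho_i|\le CG$ for $i\notin S$. The derivatives $\partial E/\partial v_j$ then show that $\|\varrho_S\|\le CG$. Consequently,

$$e\asymp f+\|\varrho\|^2,\qquad G\asymp f+\|\varrho\|,\qquad 0<cG^2\le e\le CG.\tag{4.9}$$

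Assumptions 1–3 also give

$$|v_j-v_j^*|\le C\big(\sqrt e+\exp(-ct)\big),\qquad|z_{ij}-z_i^*|\le C\big(\sqrt e+\exp(-ct)\big)\quad(i\in F_j).\tag{4.10}$$

The projector $Q_j$ removes the inputs in $F_j$. Thus, by (4.8) and (4.9),

$$-Q_j\nabla_{w_j}E=P_j+O(\exp(-ct)G),\qquad P_j=\sum_{i\in R}|\pi_{ij}|Q_jx_i.$$

For $i\in R$, we have $x_i^Tu_j\ge1$, $|\pi_{ij}|\asymp\exp(-2z_{ij})$, and $x_i^Tw_j^\perp\le z_{ij}-\gamma_j+C$. The function $s\exp(-2s)$ is bounded for $s\ge0$, so

$$\|P_j\|\le Cu_j^TP_j,\qquad(w_j^\perp)^TP_j\le Cu_j^TP_j.\tag{4.11}$$

*Step 2: The iterates stay in $\Omega$.* Start with $v=v^*$, $Q_jw_j=t_0u_j$, and $z_{ij}=z_i^*$ on $F_j$. Then $e_0\le\exp(-ct_0)$. Since $\|y\|>\|r^*\|$, we have $E_0<\frac12\|y\|^2$ for large $t_0$.

Suppose that $\theta_0,\dots,\theta_k\in\Omega$. By (4.9) and Lemma 2.1(ii),

$$\|s_l\|\le C(e_l-e_{l+1})/e_l\tag{4.12}$$

for $l<k$. Thus, $t_j\le t_0+C\log(e_0/e_l)$ at $\theta_l$, for $l\le k$. Together with $e\ge c\exp(-2t)$, this gives $t_j\asymp t\asymp\log(1/e)$ at these iterates. Lemma 2.1(iii), followed by Lemma 2.1(i) and (4.9), now gives

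$$\bar\rho_l\le\exp\big(C\sqrt{t(\theta_l)}\big),\qquad\|s_l\|\le\exp(-c_1t(\theta_l))\qquad(l\le k),$$

with a constant $c_1>0$. In particular, Step 1 applies at $\theta_{k+1}$, and (4.12) also holds for $l=k$.

Write $t=t(\theta_k)$. By backward induction, all iterates with $0\le k-l\le\exp(c_1t/2)$ lie within distance one of $\theta_k$. By Lemma 2.1(iv), older gradients contribute at most $\exp(-t)\|s_k\|$ to $s_k$, and $\sum_l\omega_{lk}G_l\le C\bar\rho_k^2\|s_k\|$. The increment of $Q_jw_j$ is therefore

$$\psi+O(\exp(-ct)\|s_k\|),$$

where $\psi$ is a nonnegative combination of the vectors $P_j$ at those nearby iterates. By (4.11), both $\|\psi\|$ and $(w_j^\perp)^T\psi$ are at most $Cu_j^T\psi$, where $w_j^\perp$ is evaluated at $\theta_k$.

It follows that, for some constants $C_1$ and $c_2\in(0,1)$, each of the quantities

$$-t_j\qquad\text{and}\qquad\|w_j^\perp\|^2-C_1t_j$$

increases by at most $e_k^{c_2}\|s_k\|$ in step $k$. The same holds for the earlier steps. By (4.12),

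$$\sum_{l\le k}e_l^{c_2}\|s_l\|\le Ce_0^{c_2}<\tfrac12.$$

Choose $M=C_1$. Then the first two conditions defining $\Omega$ hold at $\theta_{k+1}$. The other two follow from (4.10) and $e_{k+1}\le e_0$.

Thus, the run stays in $\Omega$, where $e>0$. For $m=q$, the argument also applies to all starting points sufficiently close to $\theta_0$. $\square$

**Theorem 4.3.** There are absolute constants $C_2,c_3>0$ with the following property. Suppose that $C_2n\le p\le c_3n^{5/4}$. With probability tending to one as $n\to\infty$, there is a nonempty open set of $30$-spread targets, depending on the inputs, for which training can fail at every width $m\ge3$. More precisely, for each such $y$ and $m$, there is $\theta_0$ with $E(\theta_0)<\frac12\|y\|^2$ from which every run of Algorithm 2.1 has $\lim E_k>0$. For $m=3$, there is a nonempty open set of such starting points.

*Proof.* We apply Lemma 4.2 with $q=3$. Let $n_R=\lceil\sqrt n\rceil$, $R=\{4,\dots,n_R+3\}$, and $S=\{1,2,3\}\cup R$. For $l\notin S$ and $a=1,2,3$, put

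$$X_l^a=\sqrt p\,x_l^Tx_a,\qquad Y_l=\sqrt{p/n_R}\ x_l^T\sum_{i\in R}x_i.$$

Assign $l$ to the set $F_j$ for which $X_l^jY_l$ is largest.

Conditionally on the inputs in $S$, the vectors $(X_l^1,X_l^2,X_l^3,Y_l)$ are independent and identically distributed centered Gaussians. Their covariance tends to the identity in probability. For identity covariance, let $\gamma=\frac13\mathbb E\max_jX^jY>0$. Symmetry and $\mathbb E[X^aY]=0$ show that

$$\gamma_{aj}:=\mathbb E\big[X^aY\,\mathbf 1_{\{j\text{ is the maximizer}\}}\big]=\begin{cases}\gamma,&a=j,\\-\gamma/2,&a\ne j.\end{cases}$$

By Chebyshev's inequality, with $F=F_j$ and $\mathbf 1$ the vector of ones,

$$K_{aF}K_{FR}\mathbf 1=\frac{n\sqrt{n_R}}{p}\big(\gamma_{aj}+o(1)\big)\tag{4.13}$$

in probability.

With probability tending to one, $\|K-I\|\le\vartheta:=C\sqrt{n/p}$ and $\|K_{aR}\|\le C\sqrt{n_R/p}$. We take $C_2$ large, so that $\vartheta$ is small. The matrix $\tilde K=K_{SS}-K_{SF}K_{FF}^{-1}K_{FS}$ then satisfies $\|\tilde K-I\|\le2\vartheta$.

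By duality, $u_j=\sum_{i\in R}\lambda_iQ_jx_i$, where $\lambda$ minimizes $\frac12\lambda^T\tilde K_{RR}\lambda-\mathbf 1^T\lambda$ over $\lambda\ge0$. The optimality condition $(\tilde K_{RR}\lambda-\mathbf 1)^T(\mathbf 1-\lambda)\ge0$ gives $\|\lambda-\mathbf 1\|\le4\vartheta\sqrt{n_R}$. Hence,

$$x_a^Tu_j=K_{aR}\lambda-K_{aF}K_{FF}^{-1}K_{FR}\lambda=-K_{aF}K_{FR}\mathbf 1+O(\vartheta)+O(\vartheta^3\sqrt{n_R}).$$

Together with (4.13), this gives

$$x_a^Tu_j=\frac{n\sqrt{n_R}}p\big(-\gamma_{aj}+o(1)+O(\vartheta)\big)+O(\vartheta).$$

The factor $n\sqrt{n_R}/p$ is at least $1/c_3$. For large $C_2$ and small $c_3$, we therefore have $x_j^Tu_j<-1$ and $x_a^Tu_j>1$ for $a\ne j$. The resulting sign vectors $b_1,b_2,b_3$ are linearly independent.

For each fixed partition and each $i\notin S\cup F_j$, the input $x_i$ is independent of $u_j\neq0$. There are finitely many partitions, so all these inner products are almost surely nonzero. This verifies assumption 1.

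Take $v_j^*=1$, and let $r^*$ equal $1$ on $\{1,2,3\}$ and $-1/n_R$ on $R$. Then $r^{*T}b_j=0$. Assumptions 2 and 3 hold for the targets

$$y_1=y_2=y_3=0,\qquad y_i=3+\frac1{n_R}\quad(i\in R),\qquad y_i=\frac i{2n}+\sum_{j'\ne j}b_{ij'}\quad(i\in F_j).$$

Here $\|y\|_\infty<4$. For $i\notin S$, the number $|y_i|$ is $i/(2n)$ or $2\pm i/(2n)$. An interval of length $4/\sqrt n$ thus contains at most $3(8\sqrt n+1)+n_R+3\le30\sqrt n$ of the $|y_i|$.

All nearby targets are therefore $30$-spread. They also satisfy assumptions 2 and 3, because $v^*$, $r^*$, and $z_i^*$ depend continuously on $y$. Lemma 4.2 completes the proof. $\square$

Every nonempty open set contains generic targets. Theorems 4.1 and 4.3 therefore show that, for fixed $B\ge30$ and each $m\ge3$, the threshold has exact order $n^{5/4}$.

**Remark 4.4.** The spread hypothesis cannot be dropped from Theorem 4.1. Replacing $(x_i,y_i)$ by $(-x_i,-y_i)$ leaves $E$ unchanged, so we may arrange that $x_1^Tx_i\ge0$ for all $i$. Take $q=1$, $F_1=\emptyset$, and $R=\{2,\dots,n\}$. The estimate for $\lambda$ above gives, with high probability,

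$$x_1^Tu_1\ge\frac n{\sqrt p}\big(c-C\sqrt{n/p}\big).$$

Lemma 4.2 then gives failure for an open set of targets whenever $C'n\le p\le c'n^2$, with suitable absolute constants.

## 5. Conclusions

We determined the order of the input dimension at which steepest descent and OFR, with bounded step lengths, train a one-output tanh network from every starting point that improves on the zero network. For Gaussian inputs and generic spread targets, dimension of order $n^{5/4}$ suffices at every width. This order is necessary at widths of at least three, whereas a single unit needs at most order $n\log n$.

The results have several limitations. The linear rate depends on the run, so no uniform iteration bound is given. Genericity excludes exact labels $\pm1$. The failing targets in Theorem 4.3 are chosen after the inputs, and for $m>3$ the failing starting points contain repeated units. We have not determined the threshold for width two or for targets drawn independently of the inputs, where Theorem 4.1 gives only an upper bound. Unbounded Wolfe steps, other activation functions, and several outputs also remain to be studied.
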